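# The Price of Not Knowing the Schedule in Sleeping Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sleeping combinatorial bandit, the learner is told which base arms are available only when it has to act. We ask how much regret this costs, compared with a learner that knows the whole availability schedule in advance. We consider Gaussian semi-bandit feedback, additive rewards, super-arms of size at most $m$, and schedules made of long phases. We prove that the cost is a factor $\Theta(m^{1/3})$ in the coefficient of $\log T$. The upper bound is attained by an anytime index policy, Spec-UCB, which collects more samples than it needs while they are cheap. The lower bound needs only one arm that may or may not fall asleep at time $T/2$. In contrast, (i) CS-UCB loses a factor $\Omega(m)$, and (ii) every algorithm that is asymptotically optimal without sleeping arms loses a factor $\Omega(\sqrt m)$. More generally, if the weights of the arms lie in $[1,\kappa]$ and phases last at least $T^{\theta}$ rounds, the optimal factor is $\Theta\big((\kappa^2m/\theta)^{1/3}\big)$, with absolute constants.

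## 1 Introduction

The instance-dependent theory of stochastic multi-armed bandits is unusually complete. Every consistent algorithm has regret at least $(c-o(1))\log T$, for a constant $c$ determined by the instance. In many models one algorithm attains this constant on all instances at once [LR85, GL97, CMP17]. This includes Gaussian combinatorial semi-bandits, where the learner pulls a set of base arms (a *super-arm*) and observes a sample from each of them [CTPL15, CCG21].

In sleeping bandits only some of the arms are available in each round [KNS10]. Abhishek, Ghalme, Gujar and Narahari [AGGN21] study the combination of the two models. They prove logarithmic regret bounds for the algorithm CS-UCB under the worst availability sequence, and they suggest availability-specific guarantees as a direction for future work.

We ask how good such guarantees can be. *Can one algorithm match, on every schedule, the best algorithm designed for that schedule? If not, what factor must it lose?*

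The difficulty is that the price of a sample changes over time. A bad super-arm with $m$ arms and gap $\Delta$ supplies samples at a regret of $\Delta/m$ each. If one of its arms falls asleep, that supply disappears. The other arms may then have to be estimated more precisely, one at a time. A learner that knows the schedule buys these samples beforehand exactly when it will need them. An online learner has to speculate. If it over-samples by a factor $r$, it loses a factor $r$ when nothing changes, and it can still lose a factor $\sqrt{m/r}$ when something does. The two losses balance at $r=m^{1/3}$. Our main result is that no family of super-arms and no sequence of long phases is worse than this example.

Section 2 describes the model and summarizes the results. Section 3 defines the benchmark and the algorithm. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses related work and Section 7 concludes. The supporting lemmas are proved in the appendix.

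## 2 Model and Assumptions

There are $k$ base arms with unknown means $\mu\in\mathbb R^k$, and a known family $\mathcal F$ of non-empty super-arms of size at most $m$. In round $t$ an availability set $A_t\subseteq[k]$ is revealed. The learner pulls a super-arm $S_t$ from $\mathcal F(A_t):=\{S\in\mathcal F:S\subseteq A_t\}$, which we assume is non-empty. It earns $R_{S_t}(\mu)$, and its only feedback is an independent $\mathcal N(\mu_i,1)$ sample for each $i\in S_t$.

The samples in [AGGN21] are bounded. We use Gaussian samples, as is usual in work on instance optimality [LS17, HLS20, CCG21]. All maximizations are exact.

**Property 1 (Affine rewards).** $R_S(\mu)=\sum_{i\in S}a_{S,i}\mu_i-c_S$, with known costs $c_S\in\mathbb R$ and known weights $a_{S,i}\in[1,\kappa]$.

These rewards are monotone and Lipschitz. Additive rewards have $\kappa=1$.

A *schedule* $\mathbf A$ specifies a deterministic sequence $A_1,\dots,A_T$ for every horizon $T$.

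**Property 2 ($\theta$-phased schedule, $0<\theta\le1$).** There are integers $\omega=\omega_T=T^{o(1)}$ such that, for all large $T$, the rounds can be cut into intervals of length at least $T^\theta/\omega$, called *phases*, with the following property. Every availability set that occurs in a phase occurs in every $\omega$ consecutive rounds of that phase.

Constant schedules are $1$-phased. So is almost every realization of i.i.d. availability (take $\omega=\lceil\log^2T\rceil$), also when the distribution changes at finitely many fixed fractions of the horizon. A schedule that changes its set arbitrarily every $T^\theta$ rounds is $\theta$-phased. The learner is not told the phases. Corollary 1 shows that neither property can simply be dropped.

### Main Results of the Paper

Let $K:=(\kappa^2m/\theta)^{1/3}$.

- On every instance and every $\theta$-phased schedule, the regret of Spec-UCB is at most $192K$ times that of any consistent policy that knows the schedule, plus $o(\log T)$ (Theorem 1). The factor does not depend on $k$, the gaps, or the number of phases.
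- For all $m\ge2$, $\kappa$ and $\theta$, there is a problem on which no online policy achieves a factor below $K/9$ (Theorem 2 and Corollary 1).
- For $\kappa=\theta=1$, optimality in the non-sleeping problem can force a factor $\sqrt m/24$ when one arm falls asleep (Corollary 1). CS-UCB can lose a factor $\Omega(m)$ (Proposition 1).

## 3 The Setting

Let $\mathrm{opt}_A:=\max_{S\in\mathcal F(A)}R_S(\mu)$ and $\Delta_A(S):=\mathrm{opt}_A-R_S(\mu)$. The sleeping regret of a policy $\pi$ on a given schedule is
$$\mathcal R_\pi(T;\mu,\mathbf A):=\mathbb E\sum_{t=1}^T\Delta_{A_t}(S_t).$$
Policies may depend on $T$. A policy is *consistent on $\mathbf A$* if $\mathcal R_\pi(T;\lambda,\mathbf A)=O(T^a)$ for all $\lambda\in\mathbb R^k$ and all $a>0$. Nothing is required of it on other schedules, so it may have $\mathbf A$ built in. An *online* policy is a single policy used for all schedules, which sees $A_t$ only in round $t$.

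**Definition 1.** Let $r\ge1$. A policy ALG is *$r$-competitive at $(\mu,\mathbf A)$* if, for every $\pi$ that is consistent on $\mathbf A$,
$$\mathcal R_{\rm ALG}(T;\mu,\mathbf A)\le r\,\mathcal R_\pi(T;\mu,\mathbf A)+o(\log T).$$

On a constant schedule, a policy that attains the Graves–Lai lower bound is $1$-competitive.

### Notational Setup

Fix $\mu$ and $\mathbf A$, and write $\mathcal R_\pi(T)$ for the regret. A super-arm $S\in\mathcal F(A)$ is *bad* if $\Delta_A(S)>0$, and *optimal* otherwise. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps over all $A$ and $S$. (If there are none, every regret is zero.) Put $\Delta_t:=\Delta_{A_t}(S_t)$.

Let $N_{i,t}$ be the number of samples of arm $i$ before round $t$. Let $\hat\mu_i(s)$ be the mean of its first $s$ samples, and put $\hat\mu_{i,t}:=\hat\mu_i(N_{i,t})$. Each availability set has its own clock, $n_t:=|\{s\le t:A_s=A_t\}|$. Define
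$$H:=\log(1+T),\quad h_t:=\log(1+n_t),\quad g_t:=\min\{h_t,\theta H\},\quad \ell_t:=\max\{h_t,\theta H\}.$$
Then
$$\theta h_t\le g_t\le h_t\le H,\qquad \alpha_t:=\frac{g_t}{\theta H}=\frac{h_t}{\ell_t}\in(0,1].\tag{1}$$

A *phase end* is the last round of a phase. We use three further quantities.

- $O(e)$ is the set of arms that belong to an optimal super-arm of $A_s$ for some $s\le e$. These are the arms that can be sampled at no cost by round $e$.
- $e(t)$ is the end of the phase in which $A_t$ occurs for the $\lceil n_t/2\rceil$-th time.
- $z_i(e)$ is the expected number of samples of arm $i$ that a comparator $\pi$ takes in rounds $1,\dots,e$ under $\mu$.

We bound the regret of the comparator from below by putting prices on its samples.

**Observation 1.** For each arm $i$ in a set $J$, let $y_i\ge0$ and let $e_i$ be a phase end with $i\notin O(e_i)$. Suppose that for every round $s$ and every bad $S\in\mathcal F(A_s)$,
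$$\sum_{i\in S\cap J:\ s\le e_i}y_i\le\Delta_{A_s}(S).$$
Then $\sum_{i\in J}y_iz_i(e_i)\le\mathcal R_\pi(T)$.

*Proof.* For optimal $S$ the sum is empty, because $i\notin O(e_i)$. So the inequality holds for every super-arm that $\pi$ can pull. Sum over $s$ and take expectations under $\pi$. ∎

### Spec-UCB

The algorithm has a parameter $\rho>0$. For $V\subseteq S$ define
$$b_t(S,V):=\max\left\{\Big(\sum_{i\in V}a_{S,i}^2\frac{3h_t}{N_{i,t}}\Big)^{1/2},\ \ \frac1\rho\sum_{i\in V}\Big(\frac{3g_t}{N_{i,t}}\Big)^{1/2}\right\}.$$
In round $t$, Spec-UCB pulls a super-arm $S\in\mathcal F(A_t)$ with the largest index
$$R_S(\hat\mu_t)+b_t(S,S).$$
The index is $+\infty$ if $S$ contains an arm with no samples.

The first term in the maximum is the bonus of ESCB [CTPL15]. It collects the samples needed to rule out a bad super-arm. The second term is a CS-UCB bonus divided by $\rho$. It keeps buying samples while their price per arm is low. For $\theta=1$ we have $g_t=h_t$, so the algorithm does not use $T$.

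Put $M:=m(\kappa+1/\rho)$ and $w_{i,t}:=\sqrt{3h_t/N_{i,t}}$. Then
$$|R_S(\lambda)-R_S(\mu)|\le M\max_{i\in S}|\lambda_i-\mu_i|,\qquad b_t(S,S)\le b_t(S,V)+M\max_{i\in S\setminus V}w_{i,t},\tag{2}$$
where an empty maximum is zero.

## 4 Regret Analysis of Spec-UCB

**Theorem 1.** *Assume Properties 1 and 2. For every $\mu$, every $\rho>0$ and every policy $\pi$ that is consistent on the schedule,*
$$\mathcal R_{\text{Spec-UCB}}(T)\le\Big(\frac{16m}{\rho^2}+\frac{256\kappa\rho}{\sqrt\theta}\Big)\mathcal R_\pi(T)+o(\log T).$$
*In particular, with $\rho=\frac12(m\sqrt\theta/\kappa)^{1/3}$, Spec-UCB is $192K$-competitive at every $\mu$ and every $\theta$-phased schedule.*

*Proof.* Define the tolerances
$$\delta:=\frac{\Delta_{\min}}{8\,(2+6M\rho/\sqrt\theta)},\qquad\eta:=\frac\delta M.$$
Call round $t$ *accurate* if both of the following hold:

- every $i\in S_t$ has been sampled before and satisfies $|\hat\mu_{i,t}-\mu_i|\le\eta$;
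- the index of $S_t$ is at least $\mathrm{opt}_{A_t}-\delta$.

Let $G$ be the event that, for every arm $i$, we have $|\hat\mu_i(s)-\mu_i|\le H^{1/4}$ for all $s\ge1$ and $|\hat\mu_i(s)-\mu_i|\le\eta$ for all $s\ge H^{1/4}$. By the strong law of large numbers, $\mathbb P(G)\to1$. We use three supporting lemmas.

**Lemma 1.** *On every schedule, Spec-UCB satisfies the following.*

*(a) The expected number of inaccurate rounds is $O(1)$.*

*(b) In an accurate round, $b_t(S_t,S_t)\ge\Delta_t-2\delta$.*

*(c) For every $h>0$, at most $kDh$ accurate rounds have $\Delta_t>0$ and $h_t\le h$, where $D:=12M^2/\Delta_{\min}^2$.*

*In particular, its regret is $O(\log T)$.*

**Lemma 2.** *Fix $\varepsilon>0$. For all large $T$, the following hold on $G$ in every round $t$ with $h_t>\varepsilon H$.*

*(a) If $A$ occurs by round $e(t)$ and $S\in\mathcal F(A)$ is bad, then $\sum_{i\in S}\sqrt{g_t/N_{i,t}}\le\rho\,\Delta_A(S)$.*

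*(b) If $i\in O(e(t))$, then $w_{i,t}\le6\rho\delta/\sqrt\theta$.*

**Lemma 3.** *Let $\pi$ be consistent on the schedule. For all large $T$ the following holds. If $e$ is a phase end, $A$ occurs $\nu\ge1$ times by round $e$, and $S\in\mathcal F(A)$ is bad, then*
$$\sum_{i\in S\setminus O(e)}\frac{a_{S,i}^2}{z_i(e)}\le\frac{\Delta_A(S)^2}{\max\{\log(1+2\nu),\ \theta H\}}.$$
*In particular, these $z_i(e)$ are positive.*

Lemma 2 says that Spec-UCB has already used every cheap source of samples that the comparator could have used. Lemma 3 says how many samples the comparator must hold by each phase end. The proofs are in Appendix B.

Fix $\varepsilon>0$, take $T$ large and work on $G$. Call a round *main* if it is accurate, $\Delta_t>0$ and $h_t>\varepsilon H$. For a main round let $V_t:=S_t\setminus O(e(t))$. By (2), Lemma 1(b) and Lemma 2(b),
$$b_t(S_t,V_t)\ge\Delta_t-2\delta-6M\rho\delta/\sqrt\theta\ge\tfrac78\Delta_t.$$
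Since $8\sqrt3/7<2$ and $g_t\le\theta H$, at least one of the following holds:
$$\Delta_t\le\frac2\rho\sum_{i\in V_t}\sqrt{\frac{\theta H}{N_{i,t}}},\tag{3}$$
$$\Delta_t\le2\Big(\sum_{i\in V_t}a_{S_t,i}^2\frac{h_t}{N_{i,t}}\Big)^{1/2}.\tag{4}$$
Let $\mathcal T_1$ be the set of main rounds that satisfy (3), and let $\mathcal T_2$ be the other main rounds. We bound the regret on the two sets with different prices.

**Step 1: on $\mathcal T_1$, the prices come from the comparator's counts.** For each arm $i$ that lies outside $O(e)$ for some phase end $e$, let $e_i$ be the last such phase end and put $Z_i:=z_i(e_i)$. Let $J$ consist of those arms with $Z_i>0$, and put $y_i:=\sqrt{\theta H/(mZ_i)}$.

Let $e$ be a phase end, let $A$ occur by round $e$, and let $S\in\mathcal F(A)$ be bad. Each $i\in S\setminus O(e)$ has $Z_i\ge z_i(e)>0$. The Cauchy–Schwarz inequality, the bound $a_{S,i}\ge1$ and Lemma 3 give
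$$\sum_{i\in S\setminus O(e)}y_i\le\Big(\sum_{i\in S\setminus O(e)}\frac{\theta H}{z_i(e)}\Big)^{1/2}\le\Delta_A(S).\tag{5}$$
If round $s$ lies in the phase that ends at $e$, then $s\le e_i$ implies $i\notin O(e)$. So (5) and Observation 1 give $\sum_{i\in J}y_iZ_i\le\mathcal R_\pi(T)$.

For $t\in\mathcal T_1$, write $\Delta_t=2\Delta_t-\Delta_t$. Apply (3) to the first term, and (5) with $e=e(t)$ to the second:
$$\Delta_t\le\sum_{i\in V_t}\Big(\frac4\rho\sqrt{\frac{\theta H}{N_{i,t}}}-y_i\Big)_+.$$
The counts $N_{i,t}$ in the rounds with $i\in V_t$ are distinct positive integers. Also $\int_0^\infty(c/\sqrt x-y)_+\,dx=c^2/y$. Therefore
$$\sum_{t\in\mathcal T_1}\Delta_t\le\sum_{i\in J}\frac{16\,\theta H}{\rho^2y_i}=\frac{16m}{\rho^2}\sum_{i\in J}y_iZ_i\le\frac{16m}{\rho^2}\mathcal R_\pi(T).\tag{6}$$

**Step 2: on $\mathcal T_2$, the prices come from the algorithm's counts.** For $t\in\mathcal T_2$, define two vectors indexed by $V_t$:
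$$p_i:=a_{S_t,i}\sqrt{h_t/N_{i,t}},\qquad p_i':=a_{S_t,i}\sqrt{\ell_t/z_i(e(t))}.$$
By (4), $\Delta_t\le2\|p\|_2$. The set $A_t$ occurs at least $n_t/2$ times by round $e(t)$, so Lemma 3 gives $\|p'\|_2\le\Delta_t$. Hence
$$\Delta_t\le4\|p\|_2-\|p'\|_2\le\|(4p-p')_+\|_2\le\sum_{i:\ 4p_i>p_i'}4\kappa\sqrt{H/N_{i,t}}.$$
Say that $i\in V_t$ is *charged* in round $t$ if $4p_i>p'_i$. By (1), this means
$$N_{i,t}<16\,\alpha_t\,z_i(e(t)).\tag{7}$$
Let $J'$ be the set of arms that are ever charged. For $i\in J'$, let $t_i$ be the last round in which $i$ is charged, and put $\tilde N_i:=N_{i,t_i}$. Summing the charges gives
$$\sum_{t\in\mathcal T_2}\Delta_t\le8\kappa\sum_{i\in J'}\sqrt{H\tilde N_i}.\tag{8}$$

We claim that the prices
$$y_i':=\frac{\alpha_{t_i}}{2\rho}\sqrt{\frac{\theta H}{\tilde N_i}},\qquad i\in J',$$
with the phase ends $e(t_i)$, satisfy the hypothesis of Observation 1. First, $i\notin O(e(t_i))$ because $i\in V_{t_i}$. Next, fix a round $s$ and a bad $S\in\mathcal F(A_s)$. For $\alpha\in(0,1]$ let
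$$I_\alpha:=\{i\in S\cap J':\ s\le e(t_i),\ \alpha_{t_i}\ge\alpha\}.$$
If $I_\alpha$ is non-empty, let $t$ be the earliest of the rounds $t_i$ with $i\in I_\alpha$. Then $A_s$ occurs by round $e(t)$, we have $g_t\ge\alpha\theta H$, and $N_{i,t}\le\tilde N_i$ for all $i\in I_\alpha$. So Lemma 2(a) yields
$$\sum_{i\in I_\alpha}\sqrt{\theta H/\tilde N_i}\le\rho\,\Delta_{A_s}(S)/\sqrt\alpha.$$
Integrating over $\alpha\in(0,1]$ proves the claim.

Observation 1 holds for every admissible choice of prices, so it applies to each realization of $y'$. Together with (7), it gives
$$\mathcal R_\pi(T)\ge\sum_{i\in J'}y_i'\,z_i(e(t_i))\ge\frac{\sqrt\theta}{32\rho}\sum_{i\in J'}\sqrt{H\tilde N_i}.$$
By (8),
$$\sum_{t\in\mathcal T_2}\Delta_t\le\frac{256\kappa\rho}{\sqrt\theta}\mathcal R_\pi(T).\tag{9}$$

**Putting everything together.** Inaccurate rounds contribute $O(1)$ to the regret, by Lemma 1(a). Lemma 1(c) bounds the accurate rounds with $h_t\le\varepsilon H$, and also all accurate rounds when $G$ fails. The remaining rounds are covered by (6) and (9). Thus, for large $T$,
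$$\mathcal R_{\text{Spec-UCB}}(T)\le\Big(\frac{16m}{\rho^2}+\frac{256\kappa\rho}{\sqrt\theta}\Big)\mathcal R_\pi(T)+kD\Delta_{\max}\big(\varepsilon+\mathbb P(G^c)\big)H+O(1).$$
The first statement follows because $\mathbb P(G^c)\to0$ and $\varepsilon$ is arbitrary. For the stated $\rho$, the two coefficients are $64K$ and $128K$. ∎

Take $\kappa=\theta=1$. Up to the clocks and constants, $\rho=1$ is CS-UCB and $\rho=\sqrt m$ is ESCB. For these choices Theorem 1 gives the factors $O(m)$ and $O(\sqrt m)$. The best choice, $\rho\asymp m^{1/3}$, lies between them.

## 5 Lower Bounds

Let $m\ge2$ and $q:=m-1$. The hard problem has $q$ *items* $1,\dots,q$ and two further arms $u$ and $v$. Its super-arms are the singletons and $B:=\{u,1,\dots,q\}$, with rewards
$$R_{\{u\}}=\mu_u,\qquad R_{\{v\}}=\mu_v,\qquad R_{\{i\}}=\kappa\mu_i,\qquad R_B=\mu_u+\sum_{i\le q}\mu_i.$$
We use two $\theta$-phased schedules.

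- In $\mathbf A^1$, all arms are available for $\lfloor T^\theta\rfloor$ rounds, and afterwards only $u$ is. For $\theta=1$ no arm ever sleeps.
- In $\mathbf A^2$, all arms are available for $\lfloor T^\theta/2\rfloor$ rounds, and afterwards $u$ sleeps.

Given $r\ge1$, put $\Delta:=2\sqrt{rm\theta}$ and
$$\mu_i=-\Delta/q\ \ (i\le q),\qquad\mu_v=\kappa(1-\Delta/q),\qquad\mu_u=\kappa(1+\Delta).\tag{10}$$
While all arms are available, $\{u\}$ is optimal. The gap of $B$ is $\Delta$, the gap of $\{v\}$ is $\Delta_v:=\kappa\Delta(1+1/q)\ge\Delta$, and the gap of each $\{i\}$ is at least $\kappa\Delta$. Once $u$ sleeps, $B$ is unavailable, $\{v\}$ is optimal and each $\{i\}$ has gap $\kappa$.

**Theorem 2.** *Let $\mu$ be as in (10). Suppose an online policy is consistent on $\mathbf A^2$, is $r$-competitive at $(\mu,\mathbf A^1)$, and is $r'$-competitive at $(\mu,\mathbf A^2)$. Then*
$$r\,(r')^2\ge\frac{\kappa^2m}{576\,\theta}.$$

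The mean vector is the same for both schedules, and the online policy may be tuned to it. The loss therefore comes only from not knowing the schedule.

*Proof.* The following lemma, proved in Appendix B, supplies the comparators.

**Lemma 4.** *There are policies $\pi^1$ and $\pi^2$, consistent on $\mathbf A^1$ and $\mathbf A^2$ respectively, with*
$$\mathcal R_{\pi^1}(T;\mu,\mathbf A^1)\le\Big(\frac{2\theta m}\Delta+o(1)\Big)\log T,\qquad\mathcal R_{\pi^2}(T;\mu,\mathbf A^2)\le(3\Delta+o(1))\log T.$$

The first $\lfloor T^\theta/2\rfloor$ rounds of the online policy have the same law under both schedules. In these rounds it pays at least $\Delta/q$ per item sample. Comparing with $\pi^1$, its expected number of item samples in these rounds is at most
$$\frac q\Delta\Big(\frac{2r\theta m}\Delta+o(1)\Big)\log T=\Big(\frac q2+o(1)\Big)\log T.$$

Now apply Lemma 3 to the online policy on $\mathbf A^2$. Take $e=T$, $S=\{i\}$, and $A$ the set of all arms but $u$, so that $\nu\ge T/2$. This gives $z_i(T)\ge\log T$ for every item $i$. So in expectation at least $(q/2-o(1))\log T$ item samples are taken after $u$ falls asleep, and each costs $\kappa$. Comparing with $\pi^2$ and using $q\ge m/2$,
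$$r'\ge\frac{\kappa q}{6\Delta}\ge\frac\kappa{24}\sqrt{\frac m{r\theta}}.\qquad∎$$

**Corollary 1.** *The following hold for the problem above.*

*(a) An online policy that is $r$-competitive at all means and all $\theta$-phased schedules has $r\ge K/9$.*

*(b) Let $\kappa=\theta=1$. Suppose an online policy is $1$-competitive at all means when no arm sleeps, and $r'$-competitive at all means when $u$ falls asleep at time $T/2$. Then $r'\ge\sqrt m/24$.*

*(c) Already with three arms, no finite factor holds for all schedules, even for additive rewards. Likewise, no finite factor holds for all monotone $1$-Lipschitz rewards, even on $1$-phased schedules.*

*Proof.* A policy that is competitive on $\mathbf A^2$ at all means is consistent there, by comparison with Spec-UCB and Lemma 1. For (a), take $r'=r$ in Theorem 2 and note that $576<9^3$. For (b), take $r=1$. For (c), take $m=2$ in (a) and let $\theta\to0$ or $\kappa\to\infty$. Dividing all rewards by $2\kappa$ makes them $1$-Lipschitz in the maximum norm and changes no ratio. ∎

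**Proposition 1.** *Let $\kappa=\theta=1$ and let $\mu$ be as in (10). Consider CS-UCB, which samples every arm once and then maximizes $\sum_{i\in S}\big(\hat\mu_{i,t}+\sqrt{c\log t/N_{i,t}}\big)$ for a constant $c>0$. It is not $r'$-competitive at $(\mu,\mathbf A^1)$ for any $r'<cm/8$.*

The proof is in Appendix B.

## 6 Related Work

Kleinberg, Niculescu-Mizil and Sharma [KNS10] give gap-dependent bounds for stochastic sleeping bandits with one pull per round. For the combinatorial version, [AGGN21] analyze CS-UCB, an adaptation of CUCB [CWY13]. Huang, Hu and Pan [HHP26] give worst-case bounds for Thompson sampling. These guarantees hold uniformly over availability sequences, and they do not compare the learner with the optimum for the sequence that occurs.

For additive rewards without sleeping, CUCB has regret $O(km\log T/\Delta_{\min})$ [KWAS15]. With independent arms, ESCB improves this to $O(k\log^2m\,\log T/\Delta_{\min})$ [CTPL15, DP16]. The exact instance-dependent constant is the value of the Graves–Lai program [GL97, CTPL15]. It is attained by algorithms that track a solution of this program [CMP17, CCG21].

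The closest work is by Hao, Lattimore and Szepesvári [HLS20] and by Tirinzoni, Pirotta, Restelli and Lazaric [TPRL20]. They attain the optimal constant in linear bandits whose action sets are drawn i.i.d. Soni, Ju, Eryilmaz and Shroff [SJES26] plan exploration under a known availability distribution in bandits with side observations. In all of these models a cheap source of samples keeps returning, so there is no reason to buy ahead. Theorem 2 shows that, in semi-bandits, one change of phase makes simultaneous optimality impossible. To our knowledge, neither the optimal factor nor an algorithm attaining it was known.

Several of our tools are borrowed:

- Lemma 3 is the Graves–Lai change of measure, in the style of [LS17, HLS20], applied at every phase end.
- The policies of Lemma 4 follow the test-and-recover design of [GL97, LS17].
- Writing $\Delta_t=2\Delta_t-\Delta_t$ to truncate charges is the reverse amortization of Wang and Chen [WC17].
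- Observation 1 is weak duality, used as in the analysis of online covering problems [BN09].

## 7 Conclusion and Future Work

For affine rewards, learning the availability sets online costs a factor $\Theta\big((\kappa^2m/\theta)^{1/3}\big)$ in logarithmic regret in the worst case. The maximum of two familiar bonuses attains this factor. Attaining it requires giving up optimality in the non-sleeping problem.

Our results are asymptotic, and the $o(\log T)$ term depends on the instance, the schedule and the comparator. We have not optimized the constants $1/9$ and $192$. Spec-UCB also inherits the computational cost of maximizing the ESCB index. Finite-time bounds, bounded samples and approximation oracles are left open. So is the question of whether one algorithm can match the whole trade-off of Theorem 2 when it is given a possibly wrong prediction of the schedule.

## References

[AGGN21] K. Abhishek, G. Ghalme, S. Gujar, Y. Narahari. Sleeping combinatorial bandits. arXiv:2106.01624, 2021.

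[BN09] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal–dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.

[CCG21] T. Cuvelier, R. Combes, E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254, 2021.

[CMP17] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.

[CTPL15] R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

[CWY13] W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. ICML, 2013.

[DP16] R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.

[GL97] T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

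[HHP26] Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.

[HLS20] B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.

[KNS10] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

[KWAS15] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[LS17] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[SJES26] A. Soni, P. Ju, A. Eryilmaz, N. B. Shroff. An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability. arXiv:2603.26647, 2026.

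[TPRL20] A. Tirinzoni, M. Pirotta, M. Restelli, A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. NeurIPS, 2020.

[WC17] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

## Appendix A: Preliminaries

We draw an infinite sequence of samples for each arm in advance, so that $\hat\mu_i(s)$ is defined for all $s\ge1$. We use three standard facts.

**Gaussian tail.** If $Y\sim\mathcal N(0,\sigma^2)$ and $x\ge0$, then $\mathbb P(Y\ge x)\le e^{-x^2/(2\sigma^2)}$.

**Divergence decomposition** (the chain rule, as in [LS20, Lemma 15.1]). Let $\mathbb P_\mu$ and $\mathbb P_\lambda$ be the laws of the first $e$ rounds of $\pi$ under the two mean vectors. Then $\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)=\frac12\sum_iz_i(e)(\lambda_i-\mu_i)^2$.

**Bretagnolle–Huber inequality** [LS20, Theorem 14.2]. For every event $E$, we have $\mathbb P_\mu(E^c)+\mathbb P_\lambda(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda))$.

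## Appendix B: Omitted Proofs

### Proof of Lemma 1

(a) Each pull of arm $i$ increases its count. So the expected number of rounds that violate the first condition of accuracy is at most $k\big(1+\sum_{s\ge1}2e^{-s\eta^2/2}\big)=O(1)$.

For the second condition, fix a set $A$ and an optimal $S^\star\in\mathcal F(A)$. Let $t$ be the round in which $A$ occurs for the $n$-th time. Put $h:=\log(1+n)$ and $s_n:=\lceil6h/\eta^2\rceil$. Outside an event of probability $O(e^{-3h})$, we have $|\hat\mu_i(s)-\mu_i|\le\eta$ for all $i$ and all $s>s_n$.

Suppose this holds and the second condition fails in round $t$. Then the index of $S^\star$ is also below $\mathrm{opt}_A-\delta$, and in particular all its arms have been sampled. Let $U:=\{i\in S^\star:N_{i,t}\le s_n\}$. The arms outside $U$ contribute at most $\delta$ to the error in $R_{S^\star}(\hat\mu_t)$. Hence $U\ne\emptyset$ and
$$\sum_{i\in U}a_{S^\star,i}\big(\mu_i-\hat\mu_i(N_{i,t})\big)>\Big(3h\sum_{i\in U}\frac{a_{S^\star,i}^2}{N_{i,t}}\Big)^{1/2}.$$
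For a fixed $U$ and fixed values of the counts, this has probability at most $e^{-3h/2}$. There are at most $(1+s_n)^m$ such choices. So the second condition fails with probability $O\big((1+s_n)^m(1+n)^{-3/2}\big)$. This is summable over $n$, and there are at most $2^k$ sets $A$.

(b) By accuracy and (2), $\mathrm{opt}_{A_t}-\delta\le R_{S_t}(\mu)+\delta+b_t(S_t,S_t)$.

(c) If $\Delta_t>0$, then (b) gives $b_t(S_t,S_t)\ge\Delta_{\min}/2$. By (2) with $V=\emptyset$, some $i\in S_t$ has $w_{i,t}\ge\Delta_{\min}/(2M)$. This means $1\le N_{i,t}\le Dh_t\le Dh$, which can happen at most $Dh$ times for each arm. ∎

### Proof of Lemma 2

Let $A$ occur in a phase $I$ that ends no later than $e(t)$. We first count the occurrences of $A$ up to round $t$.

If $I$ has ended by round $t$, then $A$ has occurred at least $\lfloor T^\theta/\omega^2\rfloor$ times. Otherwise $I$ contains both the $\lceil n_t/2\rceil$-th and the $n_t$-th occurrence of $A_t$. It then has at least $n_t/2$ rounds up to $t$, so $A$ has occurred at least $\lfloor n_t/(2\omega)\rfloor$ times. In both cases the number of occurrences is at least $\exp(g_t-o(H))$, uniformly in $t$.

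Since $g_t\ge\min\{\varepsilon,\theta\}H$, for large $T$ there are at least $\exp(g_t/2)$ rounds $s\le t$ with $A_s=A$ and $n_s\ge\exp(g_t/2)$. Each of them has $g_s\ge g_t/2$, and their number is at least a fixed power of $T$. On the other hand, at most $k\lceil3H/\eta^2\rceil$ rounds pull an arm that has fewer than $3H/\eta^2$ samples. So we can choose such a round $s$ in which every arm of $S_s$ has at least $3H/\eta^2$ samples.

On $G$, the arms of $S_s$ have estimation error at most $\eta$, and they have $w_{i,s}\le\eta$. By (2), the index of $S_s$ is at most $\mathrm{opt}_A+2\delta$. The same is then true of every $S\in\mathcal F(A)$. Hence all arms of $S$ have been sampled, and
$$\frac1\rho\sum_{i\in S}\sqrt{\frac{3g_s}{N_{i,s}}}\le\Delta_A(S)+2\delta+M\max_{i\in S}|\hat\mu_{i,s}-\mu_i|.\tag{11}$$
On $G$ the right side is $O(H^{1/4})$, while $g_s=\Omega(H)$. So $N_{i,s}=\Omega(H^{1/2})$ for all $i\in S$, which exceeds $H^{1/4}$ for large $T$. Using $G$ again, the last term of (11) is at most $\delta$. Since $g_s\ge g_t/2$ and $N_{i,s}\le N_{i,t}$,
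$$\sum_{i\in S}\sqrt{g_t/N_{i,t}}\le\sqrt{2/3}\;\rho\,\big(\Delta_A(S)+3\delta\big).$$

If $S$ is bad, then $3\delta\le\frac3{16}\Delta_A(S)$, and (a) follows from $\frac{19}{16}\sqrt{2/3}<1$. If $S$ is optimal and $i\in S$, then (1) gives $w_{i,t}\le\sqrt{3/\theta}\,\sqrt{g_t/N_{i,t}}\le6\rho\delta/\sqrt\theta$. This proves (b). ∎

### Proof of Lemma 3

Write $\Delta:=\Delta_A(S)$, $a_i:=a_{S,i}$ and $z_i:=z_i(e)$. Assume that $V:=S\setminus O(e)$ is non-empty, and put $Q:=\sum_{i\in V}a_i^2/z_i\in(0,\infty]$.

Choose a probability vector $p$ on $V$ with $\sum_iz_ip_i^2/a_i^2=1/Q$. If $Q<\infty$, take $p_i=a_i^2/(z_iQ)$. Otherwise put all the mass on an arm with $z_i=0$.

Let $d_i$ be $\frac54\Delta p_i$ rounded down to a multiple of $\Delta/(8m)$. Put $\lambda_i:=\mu_i+d_i/a_i$ for $i\in V$, and $\lambda_i:=\mu_i$ otherwise. Because of the rounding, $\lambda$ lies in a finite set that does not depend on $T$ or $e$. By the divergence decomposition,
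$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)\le\frac{25\Delta^2}{32\,Q}.\tag{12}$$

We have $\sum_id_i\ge\frac98\Delta$, so $R_S(\lambda)\ge\mathrm{opt}_A+\Delta/8$. The super-arms of $A$ that are optimal under $\mu$ lie inside $O(e)$, so their rewards are unchanged. Under $\lambda$ they therefore have gap at least $\Delta_{\min}/8$.

Let $E$ be the event that $\pi$ pulls one of them in at least half of the $\nu$ occurrences of $A$. Then
$$\mathcal R_\pi(T;\mu,\mathbf A)\ge\mathbb P_\mu(E^c)\,\nu\Delta_{\min}/2,\qquad\mathcal R_\pi(T;\lambda,\mathbf A)\ge\mathbb P_\lambda(E)\,\nu\Delta_{\min}/16.$$
Consistency at finitely many mean vectors gives $\mathbb P_\mu(E^c)+\mathbb P_\lambda(E)\le T^{o(1)}/\nu$, uniformly in $e$, $A$ and $S$. By the Bretagnolle–Huber inequality, $\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)\ge\log\nu-o(H)$.

Let $L:=\max\{\log(1+2\nu),\theta H\}$. Since $e$ is a phase end, $\nu\ge\lfloor T^\theta/\omega^2\rfloor$, and so $\log\nu\ge L-o(H)$. As $L\ge\theta H$, the divergence is at least $\frac78L$ for large $T$. With (12), this gives $Q\le\frac{25}{28}\Delta^2/L$. ∎

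### Proof of Lemma 4

Put $x_1:=2\theta q/\Delta^2$ and $x_2:=2$, so that $x_1\le x_2$. The policy $\pi^j$ follows three rules.

1. It first pulls $B$ exactly $\lceil x_j\log T\rceil$ times, and $\{v\}$ exactly $\lceil2\theta\Delta_v^{-2}\log T\rceil$ times.
2. It then pulls the *default* arm, which is $u$ when $u$ is available and $v$ otherwise.
3. It raises an *alarm* as soon as some arm $i$ has $s\ge\sqrt{\log T}$ samples and $|\hat\mu_i(s)-\mu_i|>s^{-1/4}$, where $\mu$ is the vector (10). From then on it ignores the first two rules. If an available super-arm contains an arm with fewer than $\log^2T$ samples, it pulls such a super-arm. Otherwise it pulls an empirically best one.

Under any mean vector, with probability $1-o(1/T)$, all estimates based on at least $\log^2T$ samples are accurate enough that an empirically best super-arm is optimal. On this event the regret after the alarm is $O(\log^2T)$.

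*Regret under $\mu$.* The alarm has probability at most $2k\sum_{s\ge\sqrt{\log T}}e^{-\sqrt s/2}=o(1/\log T)$. The default arm is optimal. So the regret is at most $(x_j\Delta+2\theta/\Delta_v+o(1))\log T$. For $j=1$ the coefficient is at most $2\theta(q+1)/\Delta=2\theta m/\Delta$. For $j=2$ it is at most $2\Delta+2\theta/\Delta\le3\Delta$.

*Consistency.* Let the true means be $\lambda$. Only default pulls before the alarm remain to be bounded. Consider a phase in which the default arm is not optimal under $\lambda$. It is either a first phase, for which we put $\xi:=\theta$, or the second phase of $\mathbf A^2$, for which we put $\xi:=1$. Its length is at most $T^\xi$.

Suppose first that $\lambda$ and $\mu$ differ on the default arm. With probability $1-o(1/T)$, the alarm is raised by the time this arm has $\lceil\log^2T\rceil$ samples. The phase then contributes $O(\log^2T)$.

Suppose instead that they agree on the default arm. Then some available $S$ has $R_S(\lambda)-R_S(\mu)$ larger than its gap under $\mu$. In a first phase, this implies either $\lambda_v-\mu_v>\Delta_v$ or, by the Cauchy–Schwarz inequality, $\sum_{i\le q}(\lambda_i-\mu_i)^2>\Delta^2/q$. In the second phase of $\mathbf A^2$, it implies $\lambda_i-\mu_i>1$ for some item $i$.

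Let $s_i=\Theta(\log T)$ be the number of samples that rule 1 prescribes for arm $i\ne u$. In each of these cases,
$$\tfrac12\sum_{i\ne u}s_i(\lambda_i-\mu_i)^2\ge\xi\log T.$$
The arms are independent, so rule 1 is completed without an alarm with probability at most
$$\prod_{i\ne u}\exp\Big(-\frac{s_i}2\big(|\lambda_i-\mu_i|-s_i^{-1/4}\big)_+^2\Big)\le T^{-\xi+o(1)}.$$
The phase therefore contributes at most $T^{o(1)}$. ∎

### Proof of Proposition 1

Fix a realization of the samples in which $\hat\mu_i(s)\to\mu_i$ for every $i$. If $\{u\}$ is not pulled in any round of $(T/2,T]$, then $\sum_t\Delta_t\ge\Delta T/2$.

Otherwise, let $t$ be such a round. The index of $B$ is then at most that of $\{u\}$, so
$$\sum_{i\le q}\sqrt{c\log t/N_{i,t}}\le-\sum_{i\le q}\hat\mu_{i,t}.$$
The right side is bounded. Hence $N_{i,t}\to\infty$ for every item as $T\to\infty$, and the right side is $\Delta+o(1)$. By Jensen's inequality,
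$$\sum_{i\le q}N_{i,t}\ge(cq^3/\Delta^2-o(1))\log T.$$
Each item sample costs at least $\Delta/q$.

In both cases together, $\liminf_T\sum_{t\le T}\Delta_t/\log T\ge cq^2/\Delta$ almost surely. By Fatou's lemma the same bound holds for the expected regret. Comparing with $\pi^1$ from Lemma 4 gives $r'\ge cq^2/(2m)\ge cm/8$. ∎
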